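\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Loss}{\mathcal{L}}

\begin{document}
\begin{frontmatter}

\title{Optimal sequences in CDMA systems: skewed inputs for which
Welch bound equality is the wrong criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Welch bound equality (WBE) sequences maximize the mutual information of a
code-division multiple-access channel with Gaussian inputs. From a replica
analysis of orthogonally-invariant ensembles, Kitagawa and Tanaka concluded
that they remain optimal in large systems with non-Gaussian inputs. We prove
that this fails when all unit-norm sequences are allowed. For every bounded
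input with non-zero skewness, every load in $[1.9,2)$ and all sufficiently
strong noise, no family of WBE sequences, random or structured, is
asymptotically optimal. For on-off inputs whose on symbol has a
signal-to-noise ratio above $2.557\ldots$ and whose duty cycle is sufficiently
small, we solve the design problem exactly for all numbers of users $K$ and
spreading factors $L$ with $L\le K\le 2L$. The unique optimum is an orthonormal
basis together with the negatives of $K-L$ of its vectors, and WBE sequences
fall short at every load strictly between one and two. The proof rests on a
sharp inequality for correlation matrices that takes the place of the Welch
bound.
\end{abstract}

\end{frontmatter}

\section{Introduction}
In code-division multiple access (CDMA), users share one channel and are
distinguished by their spreading sequences. When there are more users than
chips, the sequences cannot be orthogonal, and the designer has to decide how
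the unavoidable interference is distributed. The mutual information between the
inputs and the output is the basic measure of how well this is done.

For Gaussian inputs the answer is classical. Rupf and Massey~\cite{RM} showed
that the optimal sequences are those that meet the Welch bound with equality
(WBE), and Viswanath and Anantharam~\cite{VA} extended the result to unequal
powers. For other inputs, large random systems have been analyzed with the
replica method~\cite{Tanaka,GV}. Kitagawa and Tanaka~\cite{KT} applied this
method to design. They maximized the replica formula for orthogonally-invariant
ensembles over the eigenvalue distribution, found the WBE spectrum for every
input, and concluded that the theorem of Rupf and Massey extends to
non-Gaussian inputs in the large-system limit.

The replica formula has since been proved for particular
ensembles~\cite{BMMK} and under a high-temperature condition~\cite{LFSW}, and
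it continues to be used as a design criterion~\cite{Liu}. These works do not
optimize over all sequences. For a fixed system size, optimality conditions and
numerical methods are available for the closely related precoding
problem~\cite{PP,PRV}, and bounds on the sum capacity are given in~\cite{ADPM}.
WBE sequences can certainly be poor in a small system: with three binary users
and two chips, they map two different input vectors to the same point. Such
examples leave the large-system question open, because the variety of WBE
sequences grows rapidly with the dimension.

The conclusion of~\cite{KT} has a strong reading, that random WBE sequences are
asymptotically optimal, and a weak one, that \emph{some} WBE sequences are. We
show that even the weak one is false. It fails for every bounded skewed input,
at low signal-to-noise ratio (SNR) and on a fixed interval of loads. We then
find the true optimum for users who are rarely active and send positive symbols
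above an explicit amplitude, as in on-off keying. This solution is exact at
every system size with load between one and two. It concentrates all the
interference in antipodal pairs and leaves the other users free of it. To our
knowledge it is the first exact solution of the overloaded design problem with
non-Gaussian inputs that holds uniformly in the system size. The replica method
is not used.

\section{Problem}
We study the real $K$-user channel with spreading factor $L$,
\begin{equation}
\bm y=S\bm x+\sigma\bm n ,
\end{equation}
where $\bm n$ is standard Gaussian in $\mathbb{R}^L$, the inputs $x_k$ are
independent copies of a bounded random variable $x$, and the columns $\bm s_k$
of $S$ are unit vectors. Shifting the input has no effect on mutual information
and scaling it amounts to changing $\sigma$, so we normalize $x$ only when
convenient.

The mutual information $I(\bm x;\bm y)$ depends on $S$ only through the
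correlation matrix $R=S^TS$. We denote it by $I(R)$, and use the same notation
for positive semidefinite $R$ with any diagonal. The design problem is to find
\begin{equation}
I^*(K,L)=\max\{I(S^TS):\ S\in\mathbb{R}^{L\times K},\ |\bm s_1|=\cdots=|\bm s_K|=1\}.
\end{equation}

WBE sequences are those with $SS^T=(K/L)\Id$, where $\Id$ is the identity
matrix. Let $K,L\to\infty$ with $K/L\to\beta>1$. We call a family of matrices
with unit columns \emph{asymptotically WBE} at load $\beta$ if the empirical
eigenvalue distribution of $R$ converges weakly to
\begin{equation}
\rho^{\mathrm{WBE}}=(1-1/\beta)\,\delta_0+(1/\beta)\,\delta_\beta .
\end{equation}
This covers every family of exact WBE sequences. It also covers the
orthogonally-invariant WBE ensemble of~\cite{KT}, with its columns normalized.

\begin{theorem}\label{thm:skew}
Let $x$ be bounded, with $\E x=0$, $\E x^2=1$ and $\E x^3\ne0$, and let
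$1.9\le\beta<2$. There are $c,\sigma_0>0$, depending only on $\beta$ and the
law of $x$, such that for $\sigma\ge\sigma_0$ every asymptotically WBE family
at load $\beta$ satisfies
\[
\liminf_{K\to\infty}\frac{I^*(K,L)-I(R)}{K}\ge c\,\sigma^{-8}.
\]
\end{theorem}

For the second result, each user is active with probability $p$:
\begin{equation}\label{eq:sparse}
x=0\ \text{ with probability }1-p,\qquad x=\xi\ \text{ with probability }p .
\end{equation}
The active symbol $\xi$ may be random. On-off keying, or equivalently a biased
binary input, is the case of constant $\xi$. Let $a_*=2.557\ldots$ (about
$4.1$\,dB) be the positive root of
\begin{equation}
a^2=4(e^{-a}-1+a).
\end{equation}
The root is unique because $(e^{-a}-1+a)/a^2$ decreases from $1/2$ to $0$.

\begin{theorem}\label{thm:exact}
Let $x$ be given by~\eqref{eq:sparse}, where the support of $\xi$ is a compact
subset of $(\sigma\sqrt{a_*},\infty)$. There are $c,p_0>0$, depending only on
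the law of $\xi/\sigma$, such that the following hold for $0<p\le p_0$.

\noindent(a) For all integers $1\le L\le K\le 2L$,
\[
I^*(K,L)=(2L-K)\,I(x_1;x_1+\sigma n_1)+(K-L)\,I(x_1,x_2;x_1-x_2+\sigma n_1).
\]
Up to the order of the users, the maximizers are exactly the sets
\begin{equation}\label{eq:opt}
\bm e_1,\ldots,\bm e_L,\ -\bm e_1,\ldots,-\bm e_{K-L},
\end{equation}
where $\bm e_1,\ldots,\bm e_L$ is an orthonormal basis.

\noindent(b) For $1<\beta<2$, every asymptotically WBE family at load $\beta$
satisfies
\[
\liminf_{K\to\infty}\frac{I^*(K,L)-I(R)}{K}\ge c\,p^2(\beta-1)(2-\beta).
\]
\end{theorem}

The threshold $a_*$ in~(a) cannot be lowered. We show this in
section~\ref{sec:compare}, where we also compare the interference losses of the
competing designs.

\section{Analysis}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator,
Frobenius and trace norms, and $R^{\circ m}$ for the entrywise power. The
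letters $c$ and $C$ denote positive constants that do not depend on $K$, $L$ or
the sequences.

\subsection{Estimates of mutual information that are uniform in system size}
Let $M(R)=\E\Cov(\bm x\,|\,\bm y)$ be the error matrix of the posterior mean.
The gradient formula for Gaussian channels~\cite{PV,PP} states that, for
positive semidefinite $R$ and $R'$,
\begin{equation}\label{eq:grad}
I(R')-I(R)=\frac1{2\sigma^2}\int_0^1\Tr\bigl[M(R+t(R'-R))\,(R'-R)\bigr]\,\mathrm dt .
\end{equation}
Since $0\preceq M\preceq\Var(x)\Id$, it follows that
\begin{equation}\label{eq:lip}
|I(R')-I(R)|\le\frac{\Var(x)}{2\sigma^2}\|R'-R\|_1 .
\end{equation}

We need three finer estimates, which are proved in the appendix. The first
shows that at low SNR the eigenvectors of $R$ enter through
$T(R)=\sum_{i\ne j}R_{ij}^3$.

\begin{proposition}\label{prop:low}
Let $x$ be bounded, with mean zero, variance one and $\kappa=\E x^3$, and put
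$s=\sigma^{-2}$. For positive semidefinite $R,R'$ with unit diagonal and norm
at most $4$, as $s\to0$,
\[
I(R')-I(R)=\frac12\log\frac{\det(\Id+sR')}{\det(\Id+sR)}
-\frac{\kappa^2s^3}{12}\bigl(T(R')-T(R)\bigr)+O(s^4)\|R'-R\|_1 .
\]
The implied constant depends only on the law of $x$.
\end{proposition}

The other two concern the input~\eqref{eq:sparse}. Whenever we deal with this
input we take $\sigma=1$, and we assume that the support of $\xi$ is a compact
subset of $(0,\infty)$. Let $I_1(t)=I(x;\sqrt t\,x+n_1)$, and define the
\emph{interference loss}
\begin{equation}
\Loss(R)=\sum_k I_1(R_{kk})-I(R).
\end{equation}
By the chain rule, deleting user $k$ lowers $I(R)$ by
$I(x_k;\bm y)\le I_1(R_{kk})$. Hence deleting users never increases $\Loss$.
With $\xi'$ an independent copy of $\xi$, put
\begin{equation}
U_a(r)=e^{ar}-1-ar,\qquad U(r)=\E\,U_{\xi\xi'}(r).
\end{equation}

\begin{proposition}\label{prop:few}
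Fix the number of users. As $p\to0$, uniformly over positive semidefinite
$R,R'$ with diagonal entries at most $2$,
\[
\Loss(R')-\Loss(R)=p^2\sum_{i<j}\bigl(U(R'_{ij})-U(R_{ij})\bigr)+o(p^2)\|R'-R\| .
\]
Moreover, $I_1'(t)\ge\frac12\Var(x)-Cp^2$ for $0\le t\le1$.
\end{proposition}

The last estimate holds for any number of users. It keeps chosen pairs exact
and makes only a relative error on the others, which is what will allow us to
identify the optimum at fixed $p$.

\begin{proposition}\label{prop:many}
Fix $\Lambda\ge1$. Let $R$ be positive semidefinite, with $\|R\|\le\Lambda$ and
$0<R_{kk}\le1$, and let $\mathcal M$ be a set of disjoint pairs of users. For
$i<j$ put
\[
R^{(ij)}=\begin{pmatrix}R_{ii}&R_{ij}\\ R_{ij}&2R_{jj}-R_{ij}^2/R_{ii}\end{pmatrix}.
\]
Then, with both sums over $i<j$,
\[
\Loss(R)\ge\sum_{\{i,j\}\in\mathcal M}\Loss(R^{(ij)})
+(1-o(1))\,p^2\sum_{\{i,j\}\notin\mathcal M}U(R_{ij}),
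\]
where $o(1)\to0$ as $p\to0$, at a rate that depends only on $\Lambda$ and the
law of $\xi$.
\end{proposition}

\subsection{Improving on WBE sequences}\label{sec:improve}
We first put an asymptotically WBE family into a convenient form. All but
$o(L)$ of the eigenvalues $\lambda_1,\ldots,\lambda_L$ of $SS^T$ are
$\beta+o(1)$, and their mean tends to $\beta$. Hence
$\sum_\mu|\lambda_\mu-\beta|=o(K)$. Replacing every singular value of $S$ by
$\sqrt\beta$ therefore changes $S$ by $o(\sqrt K)$ in Frobenius norm, so all
but $o(K)$ columns of the new matrix have length $1+o(1)$. Normalize these
columns and delete the others. By~\eqref{eq:lip}, the mutual information has
changed by $o(K)$.

Since $I^*(K,L)$ is non-decreasing in $K$, we may thus assume in
Theorem~\ref{thm:skew} and Theorem~\ref{thm:exact}(b) that
$\|R\|\le\beta+o(1)$. We may also assume that $K$ is even. Put $b=\beta-1$. The
inequalities $R\preceq\|R\|\Id$ and $R^2\preceq\|R\|R$, and the Welch bound
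$\Tr R^2\ge K^2/L$, give
\begin{equation}\label{eq:wbe}
\max_{i\ne j}|R_{ij}|\le b+o(1),\quad
\max_i\sum_{j\ne i}R_{ij}^2\le b+o(1),\quad
\sum_{i\ne j}R_{ij}^2=bK+o(K).
\end{equation}
In particular, $\|SS^T-(K/L)\Id\|_F^2=o(K)$. For any $S'$ with $K$ unit
columns, Taylor expansion around the mean eigenvalue $K/L$ gives
\begin{equation}\label{eq:logdet}
0\le L\log(1+sK/L)-\log\det(\Id+sS'^TS')\le\frac{s^2}2\|S'S'^T-(K/L)\Id\|_F^2 .
\end{equation}

We now prove Theorem~\ref{thm:skew}. The idea is that good WBE sequences must
contain many nearly antipodal pairs, and that it pays to push such pairs
further apart than~\eqref{eq:wbe} allows. Here $0.9\le b<1$.

\medskip\noindent\emph{Case 1: $T(R)\ge-(b^3-0.004)K$.}
Let $m=K/2$ and $d=L-m$, so that $d/m\to(2-\beta)/\beta$. Choose unit vectors
$\bm t_1,\ldots,\bm t_m\in\mathbb{R}^d$ whose mutual inner products are
uniformly $o(1)$ and which satisfy
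$\|\sum_k\bm t_k\bm t_k^T-(m/d)\Id\|=o(1)$. By concentration on the sphere, the
normalized columns of $d$ rows of a Haar orthogonal $m\times m$ matrix have
these properties with high probability. Consider the $K$ unit vectors
\[
\bigl(\pm\sqrt{\beta/2}\,\bm e_k,\ \sqrt{1-\beta/2}\,\bm t_k\bigr)\in\mathbb{R}^m\times\mathbb{R}^d .
\]
Their matrix $S'$ satisfies $\|S'S'^T-\beta\Id\|=o(1)$. The two vectors with
the same $k$ have correlation $-b$. The other correlations are uniformly $o(1)$
and their squares sum to $O(K)$, so $T(R')=-b^3K+o(K)$.
Proposition~\ref{prop:low} and~\eqref{eq:logdet} yield
\[
I(R')-I(R)\ge(cs^3-Cs^4)K-o(K),
\]
which is more than is needed when $s$ is small.

\medskip\noindent\emph{Case 2: $T(R)<-(b^3-0.004)K$.}
Let $\tau_i=\max_{j\ne i}(-R_{ij})^+$. By~\eqref{eq:wbe},
$-\sum_{j\ne i}R_{ij}^3\le(b+o(1))\tau_i$. The mean of the $\tau_i$ is
therefore at least $b^2-0.004/b-o(1)$, which exceeds $0.805$ for large $K$. As
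$\tau_i\le1$, at least $K/40$ users $i$ have a partner $j$ with
$r=R_{ij}\le-0.8$. By~\eqref{eq:wbe}, no user is the partner of two others.

For such a user put $\bm v_i=r\bm s_i-\bm s_j$, and for the other users put
$\bm v_i=0$. The vector $r\bm s_i-\bm s_j$ is orthogonal to $\bm s_i$, has
length $\sqrt{1-r^2}$, and has inner product $-(1-r^2)$ with $\bm s_j$. Since
$\sum_{k\ne i,j}R_{ik}^2\le1-r^2$ for large $K$,
\begin{equation}\label{eq:descent}
\sum_{k\ne i}R_{ik}^2\,\bm v_i\cdot\bm s_k
\le-(1-r^2)\bigl(r^2-\sqrt{1-r^2}\bigr)\le-0.04\,(1-b^2)+o(1).
\end{equation}

Let $V$ have columns $\bm v_i$, so that $\|V\|\le2\|S\|$. Let $S_\varepsilon$
be $S+\varepsilon V$ with its columns normalized. In operator norm,
\[
R_\varepsilon=S_\varepsilon^TS_\varepsilon=R+\varepsilon(S^TV+V^TS)+O(\varepsilon^2).
\]
For small $\varepsilon>0$ we thus have $\|R_\varepsilon\|\le4$ and
$\|R_\varepsilon-R\|_1\le C\varepsilon K$. By~\eqref{eq:descent},
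\[
T(R_\varepsilon)-T(R)=6\varepsilon\sum_i\sum_{k\ne i}R_{ik}^2\,\bm v_i\cdot\bm s_k+O(\varepsilon^2K)
\le(-c\varepsilon+C\varepsilon^2)K .
\]
Also $\|S_\varepsilon S_\varepsilon^T-(K/L)\Id\|_F^2\le C\varepsilon^2K+o(K)$.
Proposition~\ref{prop:low} and~\eqref{eq:logdet} now give
\[
I(R_\varepsilon)-I(R)\ge(cs^3\varepsilon-Cs^2\varepsilon^2-Cs^4\varepsilon)K-o(K).
\]
With $\varepsilon=cs/(2C)$ and $s$ small, the bracket is at least a positive
constant times $s^4=\sigma^{-8}$. This proves Theorem~\ref{thm:skew}.

\subsection{Finding the optimal sequences}
Propositions~\ref{prop:few} and~\ref{prop:many} suggest minimizing
$\sum_{i<j}U(R_{ij})$. The Welch bound is not suited to this, because $U$ grows
more slowly than $r^2$ for negative $r$. We derive a bound in which large
correlations are discounted. Testing $R$ against its own kernel is an idea of
Bukh and Cox~\cite{BC}, which Glazyrin and Park~\cite{GP} used for sums of
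powers of $|R_{ij}|$.

Let $R$ be symmetric, with unit diagonal and rank at most $L$. Let $Q$ be the
orthogonal projection onto its kernel, and put
\[
t_i=Q_{ii},\qquad q_{ij}=|Q_{ij}|,\qquad m_i=\sum_{j\ne i}|R_{ij}|\,q_{ij}.
\]
From $(RQ)_{ii}=0$ we get $m_i\ge t_i$. From $Q^2=Q$ we get
$\sum_{j\ne i}q_{ij}^2=t_i-t_i^2$. From $Q\succeq0$ we get
$q_{ij}\le(t_i+t_j)/2$, and hence
$\sum_{i\ne j}|R_{ij}|q_{ij}^2\le\sum_it_im_i$. Completing a square in each
term, we find
\begin{align*}
\sum_{i\ne j}\frac{R_{ij}^2}{1+|R_{ij}|}
&\ge\sum_{i\ne j}\bigl[2|R_{ij}|q_{ij}-(1+|R_{ij}|)q_{ij}^2\bigr]\\
&\ge\sum_i\bigl[(2-t_i)m_i-t_i+t_i^2\bigr]\ \ge\ \sum_it_i\ \ge\ K-L .
\end{align*}
We have obtained the following inequality.

\begin{proposition}\label{prop:frame}
Let $f(r)=2r^2/(1+|r|)$. Every symmetric $K\times K$ matrix with unit diagonal
and rank at most $L$ satisfies $\sum_{i<j}f(R_{ij})\ge K-L$.
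\end{proposition}

Equality holds for any union of mutually orthogonal regular simplices and
single unit vectors that spans $\mathbb{R}^L$, and in particular
for~\eqref{eq:opt}.

Next we compare $U$ with $f$. Under the hypothesis of Theorem~\ref{thm:exact}
there is $c_0>0$ such that
\begin{equation}\label{eq:minorant}
U(r)\ge U(-1)f(r)+c_0\,r^2(1+r),\qquad-1\le r\le1 .
\end{equation}
To see this, fix $a>a_*$ and let $h(t)=(1+t)U_a(-t)-2U_a(-1)t^2$. Then
\[
h(0)=h'(0)=h(1)=0,\qquad h''(0)=a^2-4U_a(-1)>0,
\]
and $h'''(t)=a^2e^{-at}(3-a(1+t))$. On $(0,\infty)$ the function $h'''$ changes
sign at most once, from positive to negative. The same then holds for $h''$,
and then for $h'$. By Rolle's theorem $h'$ vanishes in $(0,1)$, and it is
strictly negative thereafter. Thus $h>0$ on $(0,1)$ and $h'(1)<0$. Averaging
over $a=\xi\xi'$ gives $\E h(t)\ge ct^2(1-t)$ on $[0,1]$, which
is~\eqref{eq:minorant} for $r\le0$. For $r\ge0$ it suffices to note that
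$U_a(r)-U_a(-1)f(r)\ge(a^2/2-2U_a(-1))r^2$.

We now prove Theorem~\ref{thm:exact}. Let $R_*$ be the correlation matrix of an
antipodal pair, and let $\ell=\Loss(R_*)$ be its exact loss. Since
$\Loss(0)=0$, Proposition~\ref{prop:few} gives
\begin{equation}\label{eq:ell}
\ell=p^2U(-1)+o(p^2).
\end{equation}
The design~\eqref{eq:opt} has loss exactly $(K-L)\ell$. Let $S$ be arbitrary.
We shall choose a small $\delta\in(0,1/2)$, then a large $\Lambda\ge3$, and
finally $p_0$. The constants $C$ below depend only on the law of $\xi$, whereas
the rates in $o(\cdot)$, taken as $p\to0$, may also depend on $\Lambda$.

\medskip\noindent\emph{Step 1: removing large eigenvalues.}
Write $R=R^\flat+R^\sharp$, where $R^\sharp$ is the part of the spectral
decomposition with eigenvalues greater than $\Lambda$. Put
$\epsilon_k=R^\sharp_{kk}$, $E=\Tr R^\sharp$ and $v=\Var(x)$. For small $p$ we
have $v\ge p$ and $v\Lambda\le1$. The two parts correspond to observations that
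are independent given $\bm x$, so the Gaussian upper bound gives
\[
I(R)\le I(R^\flat)+I(R^\sharp)\le I(R^\flat)+\frac12\sum_{\lambda>\Lambda}\log(1+v\lambda),
\]
where $\lambda$ runs over the eigenvalues of $R$. By
Proposition~\ref{prop:few},
\[
\sum_k\bigl[I_1(1)-I_1(1-\epsilon_k)\bigr]\ge(v/2-Cp^2)E .
\]
Using $z-\log(1+z)\ge z\min(z,1)/4$ for $z\ge0$, we obtain
\begin{equation}\label{eq:trunc}
\Loss(R)\ge\Loss(R^\flat)+(\Lambda/8-C)\,p^2E .
\end{equation}

Delete from $R^\flat$ the users with $\epsilon_k>\delta$. There are at most
$E/\delta$ of them, and the loss does not increase. For the remaining users put
\[
r_{ij}=\frac{R^\flat_{ij}}{\sqrt{(1-\epsilon_i)(1-\epsilon_j)}},\qquad
D=\sum_{i<j}r_{ij}^2(1+r_{ij}).
\]
The $r_{ij}$ are inner products of unit vectors in $\mathbb{R}^L$, and
$|r_{ij}-R^\flat_{ij}|\le(\epsilon_i+\epsilon_j)|r_{ij}|$. Call a pair
\emph{close} if $r_{ij}<-0.9$. Let $\mathcal M$ be a maximal set of disjoint
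close pairs, and apply Proposition~\ref{prop:many} to what remains of
$R^\flat$.

\medskip\noindent\emph{Step 2: pairs in $\mathcal M$.}
For such a pair, with $r=r_{ij}$, we have
\[
\|R^{(ij)}-R_*\|\le C(1+r+\epsilon_i+\epsilon_j),\qquad|f(r)-1|\le2(1+r).
\]
Proposition~\ref{prop:few}, followed by~\eqref{eq:minorant} and~\eqref{eq:ell},
gives
\begin{align}
\Loss(R^{(ij)})&\ge\ell+p^2\bigl(U(r)-U(-1)\bigr)-o(p^2)(1+r)-Cp^2(\epsilon_i+\epsilon_j)\notag\\
&\ge\ell f(r)+(c_0-o(1))\,p^2r^2(1+r)-Cp^2(\epsilon_i+\epsilon_j).\label{eq:in}
\end{align}

\medskip\noindent\emph{Step 3: the other pairs.}
Since $|U'(r)|\le C|r|$ on $[-1,1]$, \eqref{eq:minorant} and~\eqref{eq:ell}
also give
\begin{equation}\label{eq:out}
(1-o(1))\,p^2U(R^\flat_{ij})\ge\ell f(r)+c_0p^2r^2(1+r)-(C\delta+o(1))\,p^2r^2 .
\end{equation}
We claim that the sum of $r_{ij}^2$ over the pairs outside $\mathcal M$ is at
most $16D$. Pairs that are not close contribute at most $10D$. By maximality, a
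close pair $\{i,j\}\notin\mathcal M$ has a member, say $i$, that belongs to a
pair $\{i,k\}\in\mathcal M$. The triangle inequality for angles gives
$r_{jk}>2(0.9)^2-1>1/2$, so $\{j,k\}$ contributes at least $3/8$ to $D$. A
given $\{j,k\}$ arises in this way at most twice. Hence there are at most
$16D/3$ close pairs outside $\mathcal M$, and the claim follows.

\medskip\noindent\emph{Step 4: summation.}
Sum~\eqref{eq:in} and~\eqref{eq:out}, apply Proposition~\ref{prop:frame} to
$(r_{ij})$, and use~\eqref{eq:trunc}. The result is
\[
\Loss(R)\ge\ell\,(K-E/\delta-L)+(c_0-16C\delta-o(1))\,p^2D+(\Lambda/8-2C)\,p^2E .
\]
Choose $\delta$ so that $16C\delta\le c_0/4$, and then $\Lambda$ so that
$\Lambda/8-2C\ge1+2U(-1)/\delta$. For all sufficiently small $p$, and for all
$K$, $L$ and $S$, we arrive at
\begin{equation}\label{eq:main}
\Loss(R)\ge(K-L)\,\ell+\frac{c_0}2\,p^2D+p^2E .
\end{equation}

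This proves that~\eqref{eq:opt} is optimal. Any other maximizer has $E=D=0$, so
all its correlations are $0$ or $-1$. It therefore consists of mutually
orthogonal antipodal pairs and single vectors. Its loss is $\ell>0$ times the
number of pairs, so it has exactly $K-L$ pairs. This proves~(a).

For~(b), use the reduction at the start of section~\ref{sec:improve}. Then
$\|R\|\le\Lambda$ for large $K$, so $E=0$ and $r_{ij}=R_{ij}$.
By~\eqref{eq:wbe},
\[
D\ge\tfrac12(\beta-1)(2-\beta)K-o(K)\qquad(K\to\infty).
\]
Substituting this into~\eqref{eq:main} completes the proof of
Theorem~\ref{thm:exact}.

\subsection{The threshold and the size of the loss}\label{sec:compare}
Consider on-off keying with $a=\xi^2/\sigma^2$, and let $K=L+1$. By
Proposition~\ref{prop:few}, the regular simplex has loss
$\binom{L+1}2U_a(-1/L)\,p^2+o(p^2)$. The coefficient tends to $a^2/4$ as
$L\to\infty$, and $a^2/4<U_a(-1)$ when $a<a_*$. Thus, for each $a<a_*$, there
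is an $L$ at which~\eqref{eq:opt} is suboptimal for all small $p$.

Now let $a>a_*$ and $1<\beta<2$, and take first $K\to\infty$ and then $p\to0$.
The function $U_a(r)/r^2$ is increasing. Proposition~\ref{prop:many} with
$\mathcal M$ empty and~\eqref{eq:wbe} therefore show that the loss of any
asymptotically WBE family is at least
\[
\frac{\beta\,U_a(1-\beta)}{2(\beta-1)^2\,U_a(-1)}
\]
times the optimal loss. For the orthogonally-invariant ensemble, whose
correlations tend to zero, the factor is at least $\beta a^2/(4U_a(-1))$, which
is unbounded in $a$. At the load $\beta=1.5$ used in~\cite{KT}, and with
$a=10$, the two factors exceed $1.33$ and $4.16$.

\section{Conclusion}
The optimality of WBE sequences does not extend to all non-Gaussian inputs,
even in the large-system limit and even if the best WBE sequences are chosen.
Every bounded skewed input is a counterexample at low SNR and loads in
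$[1.9,2)$. For rarely active users with bounded positive symbols above a sharp
amplitude threshold, the optimum at every size with load between one and two is
the antipodal design~\eqref{eq:opt}. These results are consistent with the
optimization in~\cite{KT} within orthogonally-invariant ensembles. They show
that the restriction to such ensembles changes the optimal eigenvalues as well
as the eigenvectors.

Both theorems concern low average SNR, and we have not made $\sigma_0$ and
$p_0$ explicit. Both also rely on the asymmetry of the input. They do not
decide whether WBE sequences are optimal at all loads and noise levels for
equiprobable binary inputs.

\appendix
\section{Details of the estimates}

\subsection{Proof of Proposition~\ref{prop:low}}
The matrices in question form a convex set. By~\eqref{eq:grad}, it is enough to
show that, in operator norm,
\begin{equation}\label{eq:M}
M(R)=(\Id+sR)^{-1}-\tfrac12\kappa^2s^2R^{\circ2}+O(s^3).
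\end{equation}
We use Schur's bound $\|A\circ B\|\le(\max_iA_{ii})\|B\|$ for $A\succeq0$. It
gives $\|R^{\circ m}\|\le4$ for all $m\ge1$. The vector
$\bm u=S^T\bm y/\sigma$ equals $\sqrt s\,R\bm x+\bm z$, with
$\bm z\sim\mathcal N(0,R)$.

For the upper bound we exhibit an estimator. The best linear estimator has
error $\bm w=(\Id+sR)^{-1}(\bm x-\sqrt s\,\bm z)$, with covariance
$(\Id+sR)^{-1}$. Put $q_i=u_i^2-\E u_i^2$. Computing third and fourth cumulants
gives
\begin{align*}
\E\,\bm w\bm q^T&=s\kappa(\Id+sR)^{-1}R^{\circ2}=s\kappa R^{\circ2}+O(s^2),\\
\E\,\bm q\bm q^T&=2(R+sR^2)^{\circ2}+s^2(\E x^4-3)(R^{\circ2})^2=2R^{\circ2}+O(s).
\end{align*}
Adding $s\kappa\bm q/2$ to the linear estimator leaves the error
$\bm w-s\kappa\bm q/2$. Its covariance has the form of the right-hand side
of~\eqref{eq:M}, and it dominates $M$.

For the lower bound we use the covariance inequality of Weinstein and
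Weiss~\cite{WW}. Let $\eta(h)$ be the mean of the law of $x$ tilted by
$e^{hx-sx^2/2}$. Its derivatives are cumulants of a bounded variable, so each
is bounded. Let $m$ be the single-user minimum mean-square error at SNR $s$,
and put
\[
\psi_j=x_j-\E[x_j\,|\,\bm y,(x_k)_{k\ne j}]=x_j-\eta(sx_j+\sqrt s\,z_j).
\]
Then $\E[\bm\psi\,|\,\bm y]=0$ and $\E\,\bm x\bm\psi^T=m\Id$. Hence
$\E(\bm x-\E[\bm x|\bm y])\bm\psi^T=m\Id$, and the Cauchy--Schwarz inequality
gives $M\succeq m^2\Cov(\bm\psi)^{-1}$ whenever the inverse exists.

The diagonal entries of $\Cov(\bm\psi)$ equal $m$. For $j\ne k$, the entry is
\[
\E\chi(z_j)\chi(z_k)=\sum_{l\ge1}\chi_l^2R_{jk}^l,\qquad
\chi(z)=-\E_x\,\eta(sx+\sqrt s\,z),
\]
where $\chi_l=\E\chi^{(l)}(z_1)/\sqrt{l!}$ are the Hermite coefficients of the
centered function $\chi$. At the argument $sx+\sqrt s\,z_1$ we have $\E\eta'=m$
and $\E\eta''=\kappa+O(s)$. Therefore
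\[
\chi_1^2=sm^2,\qquad\chi_2^2=\tfrac12\kappa^2s^2+O(s^3),\qquad
\sum_{l\ge3}\chi_l^2\le\E\chi'''(z_1)^2=O(s^3).
\]
The scalar expansion $m=1-s+(1-\kappa^2/2)s^2+O(s^3)$ of~\cite{GWSV} gives
$1/m=1+s+\kappa^2s^2/2+O(s^3)$. Altogether,
\[
\Cov(\bm\psi)/m^2=\Id+sR+\tfrac12\kappa^2s^2R^{\circ2}+O(s^3).
\]
Inverting this matrix gives the lower bound in~\eqref{eq:M}.

\subsection{Proof of Proposition~\ref{prop:few}}
Take $S=R^{1/2}$, let $\phi$ be the standard Gaussian density, and put
\[
Z(\bm y)=\E_{\bm x}\,e^{\bm y\cdot S\bm x-|S\bm x|^2/2},\qquad
N_i(\bm y)=\E_{\bm x}\,x_i\,e^{\bm y\cdot S\bm x-|S\bm x|^2/2}.
\]
The output has density $Z\phi$, and the posterior mean of $x_i$ is $N_i/Z$.
Hence $M_{ij}=\E x_ix_j-\int N_iN_jZ^{-1}\phi\,\mathrm d\bm y$.

We have $Z\ge(1-p)^K$ and $|N_i|\le Cp\,e^{C|\bm y|}$. As $p\to0$, uniformly in
$R$ and locally uniformly in $\bm y$,
\[
Z\to1,\qquad N_i/p\to\E\,\xi\,e^{\xi\,\bm y\cdot\bm s_i-\xi^2R_{ii}/2}.
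\]
Dominated convergence gives, uniformly in $R$,
\[
M_{ij}=\E x_ix_j-p^2\,\E\bigl[\xi\xi'e^{R_{ij}\xi\xi'}\bigr]+o(p^2).
\]
For $i\ne j$ this says that $M_{ij}=-p^2U'(R_{ij})+o(p^2)$. The same formula
applies to a single user. It shows that $2I_1'(t)=\E x^2-O(p^2)$, and that
$M_{ii}=2I_1'(R_{ii})+o(p^2)$. Both assertions now follow from~\eqref{eq:grad}.

\subsection{Proof of Proposition~\ref{prop:many}}
We give the receiver side information that makes the interfering users
conditionally independent. By the chain rule,
\begin{equation}\label{eq:chain}
\Loss(R)=\sum_i\bigl[I_1(R_{ii})-I(x_i;\bm y\,|\,x_1,\ldots,x_{i-1})\bigr].
\end{equation}
Fix $i$ and subtract the signals of the earlier users. Put
$\alpha=\sqrt{R_{ii}}$ and $\gamma_j=R_{ij}/\alpha$ for $j>i$, so that
$|\gamma_j|\le1$ and $\sum_j\gamma_j^2\le\Lambda$. The component of the output
along $\bm s_i$ is
\[
y_0=\alpha x_i+\sum_{j>i}\gamma_jx_j+n_0 .
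\]
The orthogonal component is an observation of $(x_j)_{j>i}$ with independent
noise and with correlation matrix
$R^\perp=(R_{jk}-\gamma_j\gamma_k)_{j,k>i}\preceq\Lambda\Id$.

Put $d_j=2R^\perp_{jj}$ if $\{i,j\}\in\mathcal M$, and $d_j=2\Lambda$
otherwise. A positive semidefinite matrix with two diagonal blocks is at most
twice its block-diagonal part, so $R^\perp\preceq\operatorname{diag}(d_j)$. The
orthogonal component is therefore a degraded version of the separate
observations $w_j=\sqrt{d_j}\,x_j+n_j'$, where the $n_j'$ are new standard
Gaussian variables. It follows that the $i$th term of~\eqref{eq:chain} is at
least
\[
I_1(\alpha^2)-I(x_i;y_0\,|\,\bm w)=I\bigl(x_i;(x_j)_{j>i}\,\big|\,y_0,\bm w\bigr).
\]

Expand the right-hand side by the chain rule over $j>i$. If $i$ has a partner
$j>i$ in $\mathcal M$, place it last. Its term is the conditional mutual
information between the two inputs of a two-user channel with correlation
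matrix $R^{(ij)}$, which equals $\Loss(R^{(ij)})$. Every other term has the
form
\[
J=I(x_i;x_j\,|\,y,w_j,\bm w_{\mathcal J}),\qquad
y=\alpha x_i+\gamma_jx_j+W+n_0,
\]
where $\mathcal J$ is the set of users after $j$ in the expansion and
$W=\sum_{k\in\mathcal J}\gamma_k(x_k-\E[x_k|w_k])$. It remains to prove that
$J\ge(1-o(1))p^2U(r)$ uniformly, where $r=\alpha\gamma_j=R_{ij}$.

Since $\E W^2\le C\Lambda p$, we have
$\E[W^2|\bm w_{\mathcal J}]\le\sqrt p$ with probability $1-o(1)$. Fix such a
value of $\bm w_{\mathcal J}$. The variable $W$ is conditionally centered and
is independent of $(x_i,x_j,w_j)$. The conditional density $h$ of $W+n_0$, and
its first two derivatives, are within $C\sqrt p$ of those of $\phi$. Hence
$(\log h)''=-1+o(1)$ uniformly on bounded intervals.

Fix $A>0$ and consider observations with $|y|,|w_j|\le A$. The likelihood of
$(x_i,x_j)=(x,x')$ is
\[
F(x,x')=h(y-\alpha x-\gamma_jx')\,\phi(w_j-\sqrt{d_j}\,x').
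\]
Its logarithm has mixed second derivative $r(\log h)''$. We can thus write
\begin{equation}\label{eq:factor}
F(x,x')=F(0,0)\,\lambda_1(x)\lambda_2(x')\,e^{g(x,x')},\qquad
g(x,x')=-rxx'(1+o(1)),
\end{equation}
where $\lambda_1(x)=F(x,0)/F(0,0)$ and $\lambda_2(x')=F(0,x')/F(0,0)$ are
bounded above and away from zero.

The posterior is a product measure reweighted by $e^g$, and each factor of the
product gives mass $O(p)$ to non-zero symbols. The average of $e^g$ over either
factor, or over both, is therefore $1+O(p|r|)$. Let $\varrho$ be the density of
the posterior with respect to the product of its two marginals. For $x,x'\ne0$
we conclude that
\[
\log\varrho(x,x')=g(x,x')+O(p|r|)=-rxx'(1+o(1)).
\]

The mutual information under the posterior is the integral of
$\Psi(\varrho)=\varrho\log\varrho-\varrho+1$ against the product of the
marginals. As $\Psi\ge0$, we may keep only the part with $x,x'\ne0$. Since
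$\Psi(e^{-z(1+o(1))})=(1+o(1))\Psi(e^{-z})$ uniformly for bounded $z$, that
part equals
\[
(1+o(1))\,p^2\,\E\bigl[\lambda_1(\xi)\lambda_2(\xi')\,\Psi(e^{-r\xi\xi'})\bigr].
\]
The observation $(y,w_j)$ has density $(1+o(1))F(0,0)$. Multiply by this
density, and use~\eqref{eq:factor} and the identity $e^z\Psi(e^{-z})=e^z-1-z$.
Given $\bm w_{\mathcal J}$, the conditional mutual information is then at least
\[
(1-o(1))\,p^2\,\E\Bigl[U_{\xi\xi'}(r)\int_{|y|,|w_j|\le A}F(\xi,\xi')\,\mathrm dy\,\mathrm dw_j\Bigr].
\]
The inner integral tends to one, uniformly in all the parameters, when first
$p\to0$ and then $A\to\infty$. Averaging over $\bm w_{\mathcal J}$ gives the
required bound on $J$. Summing over $j$ and $i$ completes the proof.

\begin{thebibliography}{99}
\bibitem{RM} M.~Rupf, J.~L.~Massey, Optimum sequence multisets for synchronous
code-division multiple-access channels, IEEE Trans. Inf. Theory 40 (1994).
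\bibitem{VA} P.~Viswanath, V.~Anantharam, Optimal sequences and sum capacity of
synchronous CDMA systems, IEEE Trans. Inf. Theory 45 (1999).
\bibitem{Tanaka} T.~Tanaka, A statistical-mechanics approach to large-system
analysis of CDMA multiuser detectors, IEEE Trans. Inf. Theory 48 (2002).
\bibitem{GV} D.~Guo, S.~Verd\'u, Randomly spread CDMA: asymptotics via
statistical physics, IEEE Trans. Inf. Theory 51 (2005).
\bibitem{KT} K.~Kitagawa, T.~Tanaka, Optimization of sequences in CDMA systems:
a statistical-mechanics approach, arXiv:0810.0154.
\bibitem{BMMK} J.~Barbier, N.~Macris, A.~Maillard, F.~Krzakala, The mutual
information in random linear estimation beyond i.i.d.\ matrices,
arXiv:1802.08963.
\bibitem{LFSW} Y.~Li, Z.~Fan, S.~Sen, Y.~Wu, Random linear estimation with
rotationally-invariant designs: asymptotics at high temperature, IEEE Trans.
Inf. Theory 70 (2024).
\bibitem{Liu} L.~Liu, Y.~Chi, S.~Huang, Z.~Zhang, Random multiplexing,
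arXiv:2512.24087.
\bibitem{PP} M.~Payar\'o, D.~P.~Palomar, On optimal precoding in linear vector
Gaussian channels with arbitrary input distribution, Proc. IEEE Int. Symp. Inf.
Theory (2009).
\bibitem{PRV} F.~P\'erez-Cruz, M.~R.~D.~Rodrigues, S.~Verd\'u, MIMO Gaussian
channels with arbitrary inputs: optimal precoding and power allocation, IEEE
Trans. Inf. Theory 56 (2010).
\bibitem{ADPM} K.~Alishahi, S.~Dashmiz, P.~Pad, F.~Marvasti, Design of
signature sequences for overloaded CDMA and bounds on the sum capacity with
arbitrary symbol alphabets, IEEE Trans. Inf. Theory 58 (2012).
\bibitem{PV} D.~P.~Palomar, S.~Verd\'u, Gradient of mutual information in
linear vector Gaussian channels, IEEE Trans. Inf. Theory 52 (2006).
\bibitem{BC} B.~Bukh, C.~Cox, Nearly orthogonal vectors and small antipodal
spherical codes, Israel J. Math. 238 (2020).
\bibitem{GP} A.~Glazyrin, J.~Park, Repeated minimizers of $p$-frame energies,
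SIAM J. Discrete Math. 34 (2020).
\bibitem{WW} E.~Weinstein, A.~J.~Weiss, A general class of lower bounds in
parameter estimation, IEEE Trans. Inf. Theory 34 (1988).
\bibitem{GWSV} D.~Guo, Y.~Wu, S.~Shamai, S.~Verd\'u, Estimation in Gaussian
noise: properties of the minimum mean-square error, IEEE Trans. Inf. Theory 57
(2011).
\end{thebibliography}

\end{document}
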